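# Ground Satisfiability Modulo Primitive Recursive Definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the constructors over which ground satisfiability is decidable modulo all primitive recursive definitions. Our theories are one-sorted. They consist of the recursion equations and the axioms that constructors are injective, disjoint and acyclic. They contain no induction, and no axiom saying that every element is built by a constructor. If the constructors are constants and one successor, satisfiability is decidable, with the definitions as part of the input. This holds even though instantiation may run forever: every satisfiable problem has a partial model that is closed under instantiation and definable in Presburger arithmetic. With two unary constructors, or a constructor of larger arity, some fixed primitive recursive theory is undecidable. If acyclicity is omitted, this already happens with one successor.

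## 1 Introduction

An SMT solver working modulo a quantified theory $NG$ repeatedly proposes a finite set $G$ of ground (dis)equations, and must find out whether $NG\cup G$ has a model. Instantiating the axioms eventually exposes any contradiction, so the hard answer is SAT. Han and Lynch [8] call this problem dynamic E-unification. Their calculus Sup($G$) can answer SAT once it saturates. They apply it to lists with length and append, using a test that excludes cyclic lists. They end by asking which theories saturate finitely, and they propose constructor theories as candidates.

We study the decision problem behind this question for constructor theories given by primitive recursion. Excluding cycles does not make such problems finite.

**Example 1.** Let $d(0)\approx 0$ and $d(s(X))\approx s(s(d(X)))$, and let $G=\{a\approx s(d(a))\}$. Instantiation gives $d(a)\approx s(s(d(d(a))))$ and continues forever, producing new predecessors of $a$ and no cycle. Its limit has a short description. Take elements $a_n$ for $n\in\mathbb Z$, and put $a=a_0$, $s(a_{n+1})=a_n$ and $d(a_n)=a_{2n+1}$.

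We prove that over one acyclic successor a description of this kind always exists, whatever functions are defined. They may include multiplication, exponentiation, or a step-bounded interpreter for Turing machines. This leads to a classification. Suppose that there is at least one constant constructor and at least one non-constant constructor.

- If there is exactly one non-constant constructor and it is unary, ground satisfiability is decidable for all primitive recursive theories (Theorem 2).
- For every other choice of constructors, including lists, some primitive recursive theory is undecidable (Theorem 3).
- Without the acyclicity axioms, every choice of constructors admits an undecidable primitive recursive theory (Theorems 3 and 4).

Throughout, parameters are passed unchanged to recursive calls, and models may contain elements that are not built by any constructor. Friedman [6] proved in 1975 that the *identities* provable in primitive recursive arithmetic without induction are decidable. Our results extend decidability to all quantifier-free formulas when the successor is acyclic. They also show that conditional equations are undecidable when it need not be.

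Section 2 introduces closed partial models. Section 3 shows that $G$ disturbs only finitely many recursions, and Section 4 deduces that defined functions behave uniformly far down a chain of predecessors. Section 5 constructs an ordering, which Section 6 uses to reduce equality to linear arithmetic. Section 7 proves the undecidability results.

## 2 Preliminaries

Variables are written with capital letters. There is one sort. Let $C$ be a finite set of *constructors* containing a constant $0$. The *defined symbols* form a finite list, and the place of a symbol in the list is its *rank*. The rank of a term is the largest rank occurring in it.

A *primitive recursive definition* of $f$ has one equation for each constructor $c$:
$$f(c(X_1,\dots,X_k),\bar Y)\approx t(X_1,\dots,X_k,\bar Y,f(X_1,\bar Y),\dots,f(X_k,\bar Y)).$$
Here $t$ is a term of smaller rank than $f$.

The *constructor axioms* say that the constructors are injective and have disjoint ranges. They also include *acyclicity*: $X\not\approx u$ for every constructor term $u$ that properly contains $X$.

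A *primitive recursive theory* $NG$ consists of the constructor axioms and a definition of each defined symbol. The input $G$ is a finite set of ground (dis)equations, which may contain new constants.

**Definition 1.** Let $A$ be a $C$-structure in which the defined symbols are interpreted by partial functions. We call $A$ *closed* if, whenever $f(c(\bar a),\bar b)$ is defined, all $f(a_i,\bar b)$ and the right side of the corresponding equation are defined, and that equation holds.

Closed structures are enough to establish satisfiability.

**Lemma 1.** *A closed structure that satisfies the constructor axioms extends to a model of $NG$.*

*Proof.* We make the defined symbols total in order of rank. Suppose that $M$ interprets the symbols below $f$, extends the given partial functions, and is an elementary extension of $A$ as a $C$-structure.

Introduce a constant for each $f(a,\bar b)$ with arguments in $M$. Consider the elementary diagram of $M$, the given values of $f$, and all instances over $M$ of the definition of $f$. Every finite subset is satisfiable in $M$. Indeed, by acyclicity its $f$-terms can be ordered so that recursive calls come first. Keep the given values, which satisfy their equations by closedness, and compute or choose the others in this order.

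By compactness, $f$ can be defined on all tuples from $M$, with values in an elementary extension of $M$. This partial function is again closed. Repeat $\omega$ times and take the union. ∎

In Sections 3 to 6, $C$ consists of a unary symbol $s$ and constants, called *zeros*. We write the successor equation of $f$ as
$$f(s(X),\bar Y)\approx h(X,\bar Y,f(X,\bar Y)).$$

**Definition 2.** A *certificate* for $NG\cup G$ is a closed structure in which the literals of $G$ are defined and true, and which has the following form.

- The domain is a Presburger-definable subset of $\mathbb Z^p\times\mathbb Z$, closed under $s(\bar u,j)=(\bar u,j+1)$.
- The zeros are distinct points that have no predecessor.
- The graphs of the partial functions are Presburger-definable.

Whether given formulas describe a certificate is expressed by a Presburger sentence, so it is decidable. By Lemma 1, a certificate implies satisfiability. The next four sections prove the converse.

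## 3 The Initial Model

### 3.1 Calls and Lines

Assume that $NG\cup G$ is satisfiable. Add countably many new constants, called *generators*, and let $I$ be the initial model of this Horn theory. An equation is true in $I$ exactly when it follows from the *positive axioms*: the definitions, injectivity, and the equations of $G$.

Every assignment of elements to generators extends to an endomorphism of $I$. Applying one is called *specializing*. An element *depends on* a generator $z$ if it is not the value of a term without $z$. Equivalently, it is moved by $z\mapsto0$. Let $I_0$ be the set of elements that depend on no generator.

We write $e+j$ for $s^j(e)$, also for negative $j$ when this is defined. The *orbit* of $e$ consists of all the $e+j$, and we regard $e-1$ as *lower* than $e$. The *depth* $|e|\in\mathbb N\cup\{\infty\}$ is the supremum of the $j$ for which $e-j$ exists. Generators have depth $0$. Dependence is constant on orbits, and specializing never decreases depth.

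A *call* is a triple $(f,a,\bar b)$, with *position* $a$ and *value* $f(a,\bar b)$. Its *line* consists of the calls $(f,x,\bar b)$ with $x$ in the orbit of $a$. For $m\le|a|$, put
$$H^m_a(Z)=h(a-1,\bar b,\,h(a-2,\bar b,\dots h(a-m,\bar b,Z)\dots)),$$
with $H^0_a(Z)=Z$. Then $f(a,\bar b)=H^m_a(f(a-m,\bar b))$.

**Definition 3.** Let $z$ be a generator on which $a$ and $\bar b$ do not depend. The call $(f,a,\bar b)$ is *open* if the orbit of $a$ contains no zero and $H^m_a(z)$ depends on $z$ for all $m\le|a|$. Put $\delta=\sup_m|H^m_a(z)|$.

An open call is *generic* for a set $B$ if its value lies outside $B$, has depth $\delta$, and depends on exactly the generators on which some argument depends.

Specializing $z$ gives three facts:

- $|H^m_a(z)|$ is nondecreasing in $m$.
- The value of the call has depth at least $\delta$.
- If $H^m_a(z)$ does not depend on $z$, then $f(a,\bar b)=H^m_a(0)$.

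### 3.2 The Rewrite System $R_\Gamma$

A *base* is a finite union $B$ of orbits of $I_0$ that contains the zeros and the values of all subterms of $G$. We use its elements as constants, identifying the zeros and the constants of $G$ with their values.

A *presentation* is a base $B$ together with a finite set $\Phi$ of calls whose arguments and values lie in $B$. We read these calls as equations. We require every true equation between terms over $B$ and the generators to follow from the definitions, injectivity, the equations $s(b)\approx b+1$, and $\Phi$.

Flattening $G$ gives a presentation. For any term over $B$, we may add its calls to $\Phi$ and their orbits to $B$. Hence every finite subset of $I_0$ lies in the base of a presentation. Among such presentations, choose one for which the multiset of ranks of $\Phi$ is least, and call it *minimal*.

In a minimal presentation, the other calls of $\Phi$ never prove a call equal to a term over $B$ of smaller rank. Otherwise we could replace that call by the calls of the term. In particular, the calls of $\Phi$ lie on distinct lines, and the orbits of their positions contain no zero.

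Fix a minimal presentation. For a finite set $\Gamma$ of calls, the system $R_\Gamma$ rewrites ground terms over $B$ and the generators by the following rules.

1. $s(b)\to b+1$, for $b\in B$.
2. Every instance of a defining equation whose left side denotes a call in $\Gamma$. A constant $b+1$ may be matched as $s(b)$.
3. One rule $\alpha\to b$ for each call of $\Phi$, where $b\in B$ is the value of $\alpha$. The terms $\alpha$, called *tokens*, are constructed in Lemma 2.

"For large $\Gamma$" means for all $\Gamma$ containing some finite set.

Fix a term for each element of $I$, using the constant itself for an element of $B$. Consider a call whose position has no zero in its orbit, and let $\hat a,\hat b$ be the normal forms of the terms for its arguments. Let $m$ be least such that rule 2 does not apply to
$$\beta=f(\hat a-m,\hat b).$$
We call $\beta$ the *seed*. The term $f(\hat a,\hat b)$ rewrites to $H^m_{\hat a}(\beta)$. The *draft* of the call is the normal form of $H^m_{\hat a}(\beta)$ under all rules except those whose token contains $\beta$.

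In computing the draft, no step looks inside $\beta$, and rule 2 is applied only to symbols of smaller rank than $f$. Therefore:

**(D1)** Replacing $\beta$ in the draft by a fresh generator $z$ gives a term with value $H^m_a(z)$.

**(D2)** Every subterm of the draft whose head has rank at least that of $f$ is a subterm of $\beta$. The same holds for the full normal form.

**Lemma 2.** *The tokens can be chosen so that $R_\Gamma$ is terminating and confluent, and so that the token of each call of $\Phi$ contains its seed and is its draft with the leading symbols $s$ removed. An equation is true in $I$ if and only if its sides have the same normal form for large $\Gamma$.*

*Proof.* All rules preserve values. Label each occurrence of a defined symbol with the call it denotes, as in semantic labelling [13]. Order the labelled symbols by rank, and then by the number of calls of $\Gamma$ at or below that call on its line. Put $s$ below them and the constants lowest. Every rule decreases in the recursive path ordering, so the system terminates.

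If each token is irreducible by all the other rules, the only critical overlap is $f(s(b),\dots)$, and it is joinable. The system is then confluent, also after deleting some tokens.

Construct the tokens in order of rank. For a call of $\Phi$, compute the draft using the tokens of smaller rank. By minimality the draft contains $\beta$. So it is $s^j(\alpha)$, where $\alpha$ contains $\beta$ and is headed by a defined symbol. The value of $\alpha$ lies in $B$, and the rule for $\alpha$ follows from the call and the earlier rules by injectivity. Every other token of equal or greater rank contains its own seed, which by (D2) does not occur in this computation. So each token is irreducible by the other rules.

Convertibility makes $s$ injective, as one sees from the normal forms. It satisfies $\Phi$, the equations $s(b)\approx b+1$, and the instances in rule 2. A true equation needs only finitely many instances of the definitions, so its sides are joinable for large $\Gamma$. The converse holds because rules preserve values. ∎

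### 3.3 Generic Calls

The ground equations affect only finitely many lines.

**Lemma 3.** *For every base $B$, all open calls are generic for $B$, except on finitely many lines whose arguments lie in $I_0$.*

*Proof.* By enlarging $B$, assume that it is the base of a minimal presentation. Say that an open call is *hit at* $\Gamma$ if its draft contains a token. Say that it is *hit* if this happens for large $\Gamma$.

A token in the draft contains the seed $\beta$, since otherwise it would have been rewritten. By (D2), $\beta$ is the largest subterm of this token whose head has rank at least that of $f$. So the token and $f$ determine the line. Its arguments lie in $I_0$, because tokens contain no generators. Finitely many hit calls are hit at a common $\Gamma$. Hence at most $|\Phi|$ lines of $f$ contain a hit call.

Now take an open call that is not hit. For arbitrarily large $\Gamma$, its draft is the normal form of its value, and by (D1) the draft contains $\beta$. Lemma 2 shows that the value is outside $B$. It also shows that the value depends on every generator on which an argument depends, and it clearly depends on no others.

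If the value has depth at least $k$, then its normal form begins with $s^k$ for large $\Gamma$. By (D1), $\delta\ge k$. So the depth is $\delta$. ∎

Far enough down, an exceptional line is either generic or a sequence of shifts.

**Lemma 4.** *Take a line with arguments in $I_0$, positions of infinite depth, and all sufficiently low calls open. One of the following holds.*

1. *For every base $B$, all sufficiently low calls on the line are generic for $B$.*
2. *For every sufficiently low position $x$, there are integers $k$ and $0\le j\le\delta$ with $h(x,\bar b,z+j)=z+j+k$. Here $\delta$ is taken at position $x$.*

*Proof.* Suppose that (1) fails for $B$. Enlarge $B$ to the base of a minimal presentation containing the arguments of the line. Then arbitrarily low calls are hit.

The arguments are now constants. By (D2), a token that hits one of these calls has $\beta$ as its only subterm headed by a symbol of rank at least that of $f$. So it is the token of the unique call of $\Phi$ on this line. Let $p$ be the position of that call.

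Choose a hit position $x$ below $p$. For large $\Gamma$, the calls at positions $x\le y\le p$ have the same seed. Write their drafts as $s^{j_y}(\alpha_y)$, where $\alpha_y$ does not begin with $s$.

The draft at $y+1$ is obtained by normalizing $h(y,\bar b,s^{j_y}(\alpha_y))$, and no step looks inside $\alpha_y$. The draft at $p$ contains $\beta$, so $\alpha_{y+1}=u_y[\alpha_y]$ for a term $u_y[z]$ containing $z$, where
$$h(y,\bar b,z+j_y)=u_y[z]+j_{y+1}.$$
Thus $\alpha_x$ is a subterm of $\alpha_p$. Since $x$ is hit, $\alpha_p$ is also a subterm of $\alpha_x$. Therefore every $u_y[z]$ is $z$. By (D1), $j_y$ is at most $\delta$ at position $y$. Since $x$ was arbitrarily low, (2) follows. ∎

## 4 Uniformity of the Defined Functions

To avoid keeping track of thresholds, we pass to a countably saturated nonstandard extension of $I$, $\mathbb Z$ and the sets built from them, such as an ultrapower [7]. We use transfer, internal induction and overspill, and we omit stars on standard sets and functions. A *monad* is a countable intersection of standard sets. Saturation gives the following principle.

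**(S)** A standard property that holds on a monad holds on the intersection of finitely many of its defining sets.

The *size* of a depth is the depth itself if it is a standard integer, and "large" otherwise. We consider three kinds of elements, each with a *profile*.

- A *fixed* element is a standard element of $I_0$. Its profile is the element itself.
- A *deep* element is $c-j$, with $c$ fixed and $j$ infinite. Its profile is the orbit of $c$.
- A *far* element has no fixed element in its orbit. Its profile is the size of its depth.

These elements are called *tame*. An element that depends on a generator is far. Profiles of tuples are taken componentwise, and the tuples with a given profile form a monad.

**Lemma 5.** *Let $t$ be a standard term over $C$ and the defined symbols. Let $\bar e,\bar e'$ be tame tuples with the same profile.*

*(a) The values $t(\bar e)$ and $t(\bar e')$ are tame and have the same profile.*

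*(b) If $|e_i|=|e_i'|$ for all $i$, then $|t(\bar e)|=|t(\bar e')|$.*

*(c) Suppose that, for each $i$, $e_i$ depends on $z$ exactly when $e_i'$ depends on $z'$. Then the same is true of the values.*

*(d) If the value is deep, then throughout the profile it is a standard affine function of the deep arguments, where each infinite orbit of $I_0$ is identified with $\mathbb Z$.*

*Proof.* These properties hold for constants, successor and predecessor, and they are preserved by composition. By induction on rank, it suffices to treat $f(a,\bar b)$ on one profile, assuming the lemma for terms of smaller rank.

We may assume that some argument is not fixed and that the orbit of $a$ contains no zero. For standard $m$, property (c) shows that the profile determines whether $H^m_a(z)$ depends on $z$. If it does not, then $f(a,\bar b)=H^m_a(0)$ and we are done. So assume:

$$H^m_a(z)\text{ depends on }z\text{ for all standard }m\le|a|.\tag{$*$}$$

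We first show three things, possibly after lowering $a$ by a standard amount. The call is open. The profile and the depths of the arguments determine $\delta$. The profile alone determines the size of $\delta$.

**Case 1: $|a|$ is a standard integer.** The call is open by $(*)$, and $\delta=|H^{|a|}_a(z)|$. Apply (a) and (b).

**Case 2: $a$ is deep, or far with large depth.** Take two argument tuples of this profile with equal depths. Internal induction on $m$, using (b) and (c) for $h$, shows that their elements $H^m_a(z)$ either both depend on $z$ and have equal depth, or are both independent of $z$. So the depths determine openness and, for open calls, $\delta$.

Call a position *similar* if it has the profile of $a$. For standard $k$ and similar $x$, the size of $|H^k_x(z)|$ depends only on $k$ and the profile, and it is nondecreasing in $k$. Let $\tau$ be its eventual value if these sizes are bounded by a standard integer. Otherwise let $\tau$ be "large".

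By overspill, there is an infinite $k$ such that $H^k_{a-1}(z)$ and $H^{k+1}_a(z)$ both depend on $z$ and have depth of size $\tau$. The second is obtained from the first by one application of $h$. By (a) and (c), we obtain:

> If $x$ is similar, $x$ and $\bar b$ are independent of $z$, and $w$ depends on $z$ and has depth of size $\tau$, then $h(x,\bar b,w)$ also depends on $z$ and has depth of size $\tau$.

Let $y=a-m$ be similar. We claim that, for all $k\le m$, the element $H^k_{y+k}(z)$ depends on $z$, and has depth at most $\tau$ if $\tau$ is an integer. A least counterexample $k$ must be infinite. Then $H^{k-1}_{y+k-1}(z)$ has depth of size $\tau$, by monotonicity in $k$, and the displayed statement gives a contradiction.

If $|a|=\infty$, this covers every $m$. Otherwise $a$ is far and $|a|=J$ is an infinite hyperinteger. By the first paragraph of this case, we may take $a=z'+J$ for a fresh generator $z'$. Specializing $z'$ to $z'+J$ sends $H^m_a(z)$ to $H^m_{a+J}(z)$, and the claim applies to the latter for all $m\le J$. Specializing in this way cannot create dependence on $z$ or decrease depth. So the claim also holds for $H^m_a(z)$.

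In either case the call is open and $\delta$ has size $\tau$.

**Case 3: $a$ is fixed and $|a|=\infty$.** The deep positions in its orbit satisfy $(*)$. Otherwise, by (S), some $H^k_{a-m}(z)$ with $k,m$ standard would be independent of $z$, and so would $H^{m+k}_a(z)$.

Hence Case 2 applies at the deep positions. By (S), there is one standard $m$ such that, throughout the profile of $\bar b$, the call at $a-m$ is open and has the same $\delta$ as the deep calls. Since $f(a,\bar b)=H^m_a(f(a-m,\bar b))$, we may replace $a$ by $a-m$.

**Conclusion.** Suppose that $a$ is far or some $b_i$ is not fixed. By Lemma 3, the call is generic for every standard base. Its value is therefore far, has depth $\delta$, and depends on the same generators as its arguments. This proves (a) to (d).

The remaining possibility is that $a$ is deep and $\bar b$ is fixed. By (S), Lemma 4 applies to this line. Its first alternative gives the same conclusion.

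In the second alternative, $h(x,\bar b,z+j)=z+j+k$ for deep $x$. By specializing, this remains true for every larger $j$. By (b), $k$ is the same for all deep $x$. By (S), it is standard.

Suppose that $k<0$. Then $j\ge1$. By (b) and specializing, $h(x,\bar b,w)$ has depth less than $j$ whenever $x$ is deep and $w$ depends on $z$ and has depth at most $j$. Internal induction gives $\delta<j$, a contradiction. So $k\ge0$.

Since $|f(x,\bar b)|\ge\delta\ge j$, specializing gives $f(x+1,\bar b)=f(x,\bar b)+k$ for deep $x$. By (S), this holds below some fixed position $p$. Hence
$$f(p-n,\bar b)=f(p,\bar b)-kn\qquad(n\ge0).$$
For infinite $n$ this value is fixed if $k=0$ and deep otherwise, and (a) to (d) hold. ∎

Call a tame element *admissible* if its depth is a standard integer or $\infty$. The admissible tuples with a given profile form a monad and have the same depths. By (b), the depth of $t(\bar e)$ is constant on this monad. By (S), it equals the depth at some standard tuple. Thus **terms map admissible tuples to admissible elements**.

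## 5 The Ordering $\prec$

We next order the orbits according to which ones are needed to build which. Fix a minimal presentation $(B,\Phi)$ from now on. The constructions of this section are standard, and we later use them by transfer.

To detect erased arguments, we attach labels to elements. A *label* is a set whose members are lines or a special mark $\star$. Let $\tilde I$ consist of the pairs $(e,U)$, where $e\in I$ and $U$ is a label that is empty if $e\in B$. Constants and generators have the empty label, and $s$ preserves labels. Defined symbols act on first components as in $I$.

We define their labels by induction on rank, maintaining the following invariant. If the arguments $e_i$ have labels $U_i$, then a term $t$ has label
$$K\cup\bigcup_{i\in J}U_i .$$
Here $K$ and $J$ depend only on $t$ and $\bar e$, the set $K$ consists of lines of rank at most that of $t$, and $e_i\notin B$ for $i\in J$. We say that $t$ *keeps* the arguments in $J$.

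The *initial label* of a call on the line $\ell$ is the union of $\{\ell\}$ and the labels of its arguments. If its value lies in $B$, the initial label is empty instead.

A call whose position has depth $0$ and is not a zero receives its initial label. All other calls at positions of finite depth are evaluated by the defining equations.

Suppose that $|a|=\infty$. Let $W_m$ be the label of $H^m_a(f(a-m,\bar b))$ when the inner call is given its initial label. A *step below $a$* is the term $h$ at a tuple $(x,\bar b,f(x,\bar b))$ with $x<a$. On the label $W$ of its last argument, a step acts either as a constant map or as a map $W\mapsto V\cup W$. So the sequence $W_m$ is eventually constant or increasing. We give the call its limit as label.

Both kinds of map commute with these limits. Hence the defining equations hold in $\tilde I$, and the invariant is preserved.

**Definition 4.** A call is *persistent* if the orbit of its position contains no zero, its value is outside $B$, and every step below it keeps its last argument.

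Let $\prec$ be the least transitive relation on orbits in which every argument of a persistent call precedes its value. For elements, $e\preceq e'$ means that their orbits are equal or related by $\prec$.

Let $L(e)$ be the set of lines containing a persistent call with value $\preceq e$. For a line $\ell$, let $L(\ell)$ be the union of $L$ over its arguments.

The label of a persistent call consists of its line, the labels of its arguments, and some lines of smaller rank. All calls below a persistent call are persistent.

**Lemma 6.**

1. *The relation $\prec$ is irreflexive. Consequently $\ell\notin L(\ell)$ whenever $\ell$ contains a persistent call.*
2. *Two persistent calls of the same symbol with values in the same orbit lie on the same line.*
3. *A kept argument is $\preceq$ the value. In particular, lowering the position of a persistent call gives a value $\preceq$ the original one.*
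4. *Let $v$ be the value of a persistent call of $f$ on $\ell$. Every line in $L(v)$ of rank at least that of $f$ is $\ell$ or belongs to $L(\ell)$.*

*Proof.* We first show that the normal form of a persistent call contains its seed $\beta$. Interpret $\beta$ in $\tilde I$ as its value with label $\{\star\}$. By persistence, the label of $H^m_{\hat a}(\beta)$ contains $\star$. Rewriting preserves this interpretation, because the defining equations hold in $\tilde I$ and both sides of a token rule have values in $B$. So $\beta$ cannot disappear.

Call a normal form without its leading symbols $s$ a *core*. For large $\Gamma$, any two given elements of an orbit outside $B$ have the same core. The core of each argument outside $B$ is a proper subterm of $\beta$, and hence of the core of the value. No value of a persistent call lies in $B$. This rules out cycles and proves (1).

By (D2), the seed is the largest subterm of the core whose head has rank at least that of $f$. This proves (2).

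For (3), we prove by induction on rank that every kept argument is $\preceq t(\bar e)$ and that $K\subseteq L(t(\bar e))$. Both assertions are preserved by composition. For a persistent call they follow from the definitions and the induction hypothesis for the terms $H^m_a$. For any other call, the label is empty, or is computed by a term of smaller rank. That term is obtained by unfolding down to a zero or past a step that does not keep its last argument.

Finally, $\tilde I$ satisfies the positive axioms. Initiality gives a homomorphism $e\mapsto(e,L'(e))$. The sets $L'(e)$ are constant on orbits and increase along $\prec$, and the label of a persistent call contains its line. Hence $L\subseteq L'$. The preceding paragraph, applied to ground terms, gives $L'\subseteq L$. Now (4) is our description of the label of a persistent call. ∎

We will also use two immediate facts. If $\ell\in L(e)$, then $L(\ell)\subseteq L(e)$. If $e\in B$, then $L(e)$ is empty.

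## 6 The Decision Procedure

### 6.1 Stable Terms

We now allow terms to contain shifts $t+j$ by standard integers, and to have some subterms marked as *boxed*. Such a term is *clean* at $\bar e$ if its boxed subterms are exactly the maximal subterms with values in $B$, and every call outside the boxes is persistent. A clean term keeps exactly the variables that have an unboxed occurrence.

Write $t\equiv\sigma$ at $\bar e$ if $t$ and $\sigma$ have the same value in $\tilde I$ under every labelling of $\bar e$.

A *step term* for a call at position $a$ is a standard term $\rho(X,\bar Y,Z)$ such that, at every step below $a$, the term $\rho$ is clean and $h\equiv\rho$.

A term is *stable* on a set of tuples if it is clean on that set and each unboxed call satisfies one of two conditions:

- its position has depth $0$ throughout the set; or
- its position has depth $\infty$, and it has a single step term throughout the set.

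Every term can be put into this form.

**Lemma 7.** *For every term $t$ and every profile, there is a standard term $\sigma$ such that $t\equiv\sigma$ and $\sigma$ is stable on the admissible tuples of that profile. Outside its boxes, $\sigma$ has rank at most that of $t$.*

*Proof.* Use induction on rank. By Lemma 5, stable forms can be substituted into one another, so consider $f(a,\bar b)$.

If $|a|$ is finite, it is standard. Unfold the call completely and apply the induction hypothesis. If the unfolding does not end at a zero, it ends at a call of depth $0$. That call is persistent or has its value in $B$, and we substitute it for $Z$ in the stable form of $H^{|a|}_a(Z)$.

Suppose that $|a|=\infty$. Let $x$ range over the deep positions in its orbit if $a$ is fixed, and over all lower positions otherwise. The tuples $(x,\bar b,f(x,\bar b))$ are admissible and have a single profile. The induction hypothesis gives a term $\rho$ that is clean and equivalent to $h$ on these tuples. By (S), there is a standard $m$ such that this remains true for all $x<a-m$, throughout the profile.

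Take the stable form of $H^{m+1}_a(Z)$ at $Z=f(a-m-1,\bar b)$, and substitute that call for $Z$. If $Z$ has an unboxed occurrence, then the step at $a-m-1$ keeps it. So $Z$ occurs unboxed in $\rho$, and all lower steps keep their last argument. The substituted call is then persistent and has step term $\rho$. ∎

### 6.2 Equality of Expressions

Choose one constant from each orbit of $B$. An *expression* is a standard term built from these constants, defined symbols, and shifts $E+\lambda(\bar u)$, where $\lambda$ is an affine form with integer coefficients in integer variables $\bar u$.

Fix a tuple $\bar n$ of hyperintegers. Let $D$ be the monad of tuples that belong to the same standard Presburger sets as $\bar n$. An expression is *short* if, at $\bar n$, it is defined and each of its shift amounts is standard or negative infinite.

On $D$, each such amount is constant or remains negative infinite. By Lemma 5, a short expression is defined throughout $D$, with admissible values of a single profile. By Lemma 7, it is equal on $D$ to an expression that is stable on $D$.

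Two short expressions are *linked* if $E=E'+\lambda$ holds on $D$ for some affine form $\lambda$. The main lemma says that expressions meet only for linear reasons.

**Lemma 8.** *If two short expressions have values in the same orbit at $\bar n$, then they are linked.*

*Proof.* Induction using Lemma 5(d) shows that an expression with a fixed or deep value is an affine shift of a fixed element on $D$. This proves the lemma for values in $B$.

Call a pair of stable short expressions *bad* if their values at $\bar n$ share an orbit but they are not linked. Outermost shifts do not affect this, so we regard both members of a bad pair as unboxed calls. Assuming that a bad pair exists, we produce an infinite sequence of bad pairs by two moves.

**Split.** Suppose that the two calls have the same symbol. By Lemma 6(2), they lie on the same line, so corresponding arguments have values in the same orbit. We claim that some pair of corresponding arguments is bad.

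Otherwise the parameters agree on $D$, and the positions differ on $D$ by an affine form $\lambda$. If $\lambda(\bar n)=0$, the calls are linked. If not, the positions have infinite depth. Consider the step term of the higher call. If $Z$ occurred unboxed below a call in it, every step would be strict for $\prec$, and the two values would have different orbits. So the step term is $Z+k$. The values then differ by $k\lambda$ on $D$, and again the calls are linked.

The move passes to a bad pair of arguments. The common orbit decreases strictly.

**Unfold.** Suppose that the symbols differ. Let $(f,a,\bar b)$ be the call of greater rank, with line $\ell$ and value $v$. Apply Lemma 6(4) to the other call. It shows that some persistent call on $\ell$ has value $\prec v$. By Lemma 6(3), this call is below $a$. Hence $|a|=\infty$ and the step term is not of the form $Z+k$. Therefore $f(a-1,\bar b)\prec v$.

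Replace the $f$-call by the stable form of $h$, substituting the expressions for $a-1$, $\bar b$ and $f(a-1,\bar b)$. The result is stable and has the same value on $D$. All the substituted expressions have values $\prec v$, so the top symbol of the result has smaller rank than $f$. The common orbit does not change.

Only finitely many unfoldings can occur consecutively. So there are infinitely many splits, and each side of the pair follows an infinite path.

**Each path contains a run.** A *run* is a sequence of calls on one line, at positions $a,a-1,a-2,\dots$, all of which the path visits and unfolds.

We claim that an infinite path from $\sigma(E_1,\dots,E_k)$ contains a run or reaches a shift of some substituted $E_i$. Use induction on the rank of $\sigma$ outside its boxes, and then on its size. At a call, the path either enters an argument, to which the induction hypothesis applies, or unfolds into a term of smaller rank. In the latter case it contains a run, reaches an argument, or reaches the next lower call. If it reaches the next lower call every time, that is a run.

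A bad pair never enters a box. So the claim gives a run on each side.

Let the two runs lie on a line $\ell$ of $f$ and a line $\ell'$ of $g$, where the rank of $f$ is at least that of $g$. Write their values as $v_0,v_1,\dots$ and $v'_0,v'_1,\dots$. Each $v_i$ is $\succ v'_j$ for all large $j$, and conversely. In particular,
$$\ell\in L(v'_j)\quad\text{and}\quad\ell'\in L(v_i)\qquad\text{for all }i,j.$$

**Case 1: $f=g$.** If $\ell\ne\ell'$, Lemma 6(4) gives $\ell\in L(\ell')$ and $\ell'\in L(\ell)$. Then $\ell\in L(\ell)$, which is impossible. So $\ell=\ell'$.

By Lemma 6(3), each run eventually passes below the starting position of the other. Hence some call belongs to both runs. Both sides unfold this call while the common orbit is that of its value, so no split occurs between the two unfoldings. When the first side unfolds it, the other side has a top symbol of smaller rank than $f$. Further unfoldings only lower that rank. The other side therefore cannot unfold the call, a contradiction.

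**Case 2: $f$ has greater rank than $g$.** By Lemma 6(4), $\ell\in L(\ell')$. So some persistent call on $\ell$ has value $\preceq$ an argument of $\ell'$. Since $\ell'\notin L(\ell')$, it follows that
$$\ell'\notin L(f(x,\bar b))\quad\text{for some position }x\text{ below the start of the run.}\tag{$\dagger$}$$
Here $x$ may be infinitely far down.

Let $\rho$ be the step term of the first call in the run on $\ell$. We show that every call above an unboxed $Z$ in $\rho$ has smaller rank than $g$. Suppose not, and choose $i$ with $v_i\prec v_0'$. In the step from $v_{i+1}$ to $v_i$, the offending call lies on a line $\ell''\in L(v'_0)$. By Lemma 6(4), $\ell''=\ell'$ or $\ell''\in L(\ell')$. In either case,
$$\ell'\in L(v_{i+1})\subseteq L(\ell'')\subseteq L(\ell'),$$
a contradiction.

Now let $x$ be any position below the start of the run, and suppose that $\ell'\in L(f(x+1,\bar b))$. Apply Lemma 6(4) down the calls of $\rho$ that lie above $Z$. Either $\ell'\in L(f(x,\bar b))$, or $\ell'\in L(w)$, where $w$ is the value of a subterm of $\rho$ with no unboxed $Z$.

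In the second case $\ell\in L(w)$, because $\ell\in L(\ell')$. But this subterm is built from $x$, $\bar b$ and boxes by shifts and by persistent calls of smaller rank than $f$. Lemma 6(4) then gives $\ell\in L(\ell)$, which is impossible.

So $\ell'\in L(f(x,\bar b))$. Starting from $\ell'\in L(v_0)$, internal induction now contradicts $(\dagger)$. ∎

We return to the standard model.

**Lemma 9.** *Let $E,E'$ be expressions, and let $Y$ be a Presburger set on which all their shift amounts are bounded above. The following sets are Presburger:*
$$\{\bar u\in Y: E(\bar u)\text{ is defined}\},\qquad\{(\bar u,j):\bar u\in Y,\ E(\bar u)=E'(\bar u)+j\}.$$

*Proof.* Take any point in the nonstandard extension of either set, and form its monad $D$. The expressions concerned are short at that point.

Definedness holds throughout $D$. In the second case, Lemma 8 gives $E=E'+\lambda$ on $D$. By acyclicity, $\lambda=j$ at the chosen point, and hence on $D$. Thus $D$ is contained in the set in both cases.

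By (S), the point lies in a standard Presburger subset of the set. There are countably many such subsets, so by saturation finitely many of them cover it. ∎

### 6.3 Completeness of Certificates

**Theorem 1.** *Let $C$ consist of constants and one unary constructor, and let $NG$ be a primitive recursive theory over $C$. Then $NG\cup G$ is satisfiable if and only if it has a certificate.*

*Proof.* One direction is Lemma 1. For the other, use $I$ and $B$ as above.

Write each constant of $G$ as a shift of a chosen constant of $B$. Merge consecutive shifts, counting $s$ as a shift by one. Let $V$ be the least set of expressions with integer shift amounts that contains the calls occurring in $G$ and is closed under the following rule.

> Given $f(E_0,\bar E)$, add $f(E_0-1,\bar E)$. Also add all calls occurring in $h(E_0-1,\bar E,f(E_0-1,\bar E))$ and in the right sides of the zero equations of $f$ at $\bar E$.

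This rule is purely syntactic. We apply it whether or not the expressions are defined.

Apart from their shift amounts, the members of $V$ have finitely many shapes. For each shape, the tuples of shift amounts form a Presburger set that is bounded above in every coordinate. This follows by downward induction on rank. The members headed by $f$ arise from $G$, or from members of greater rank by finitely many affine maps, followed by lowering the first argument arbitrarily. Calls inside the substituted arguments are already members.

Let $A$ be the union of $B$ and the orbits of the defined members of $V$. Restrict each defined symbol to the calls denoted by these members. The rule for $V$ makes $A$ closed. The literals of $G$ are defined in $A$, and they are true because they are true in $I$.

By Lemma 9, definedness and the relation $E=E'+j$ are Presburger on the members of $V$ and the chosen constants. Code these expressions by tuples of integers of a common length. Choose one expression from each orbit by a Presburger-definable well-order, and represent $E+j$ by the pair consisting of the code of $E$ and $j$. Lemma 9 shows that the domain and the graphs are Presburger. This is a certificate. ∎

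**Theorem 2.** *Let $C$ consist of constants and one unary constructor. There is an algorithm that, given a primitive recursive theory $NG$ over $C$ and a finite set $G$ of ground (dis)equations, decides whether $NG\cup G$ is satisfiable.*

*Proof.* Search in parallel for a first-order refutation and for a certificate. By Theorem 1, exactly one search succeeds. ∎

Arbitrary ground formulas are handled by passing to disjunctive normal form. Uninterpreted functions may also be allowed, both in $G$ and on the right sides of definitions. Replace $u(\bar t)$ by $u'(e,\bar t)$, where $u'$ is a new defined symbol of lowest rank whose right sides are all $0$. Here $e$ is a new constant, passed to the other defined symbols as an extra parameter. A model of the translation gives a model of the original problem. Conversely, interpret $e$ as the bottom of a new orbit without a zero, and apply Lemma 1.

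## 7 Lists, Trees and Cycles

We now show that neither restriction on the constructors can be removed. Write $1$ for $s(0)$, and define
$$\mathit{cond}(0,P,Q)\approx P,\qquad \mathit{cond}(s(X),P,Q)\approx Q.$$
Let $R(E,N)$ be a primitive recursive term whose value on numerals is $1$ if machine $E$ halts within $N$ steps, and $0$ otherwise. Equations that we do not display have right side $0$.

### 7.1 Lists and Trees

With two successors, one ground equation can list all numerals.

**Theorem 3.** *Suppose that $C$ contains two unary constructors, or a constructor of arity at least two. There is a fixed primitive recursive theory $NG$ over $C$ for which satisfiability of $NG\cup G$ is undecidable. This remains true if acyclicity is omitted.*

*Proof.* In the first case, call the two constructors $s$ and $t$. In the second, take a constructor $c$ of arity at least two and put
$$s(X)=c(0,\dots,0,X),\qquad t(X)=c(s(0),0,\dots,0,X).$$
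A recursion over $s$ and $t$ then becomes a recursion over $c$, with a case distinction on its first argument. Define
$$\begin{aligned}
\mathit{len}(s(X))&\approx s(\mathit{len}(X)), & \mathit{len}(t(X))&\approx0,\\
\mathit{grow}(s(X))&\approx s(\mathit{grow}(X)), & \mathit{grow}(t(X))&\approx t(s(\mathit{grow}(X))),\\
\mathit{test}(s(X),E)&\approx \mathit{test}(X,E), & \mathit{test}(t(X),E)&\approx \mathit{cond}(R(E,\mathit{len}(X)),\mathit{test}(X,E),1).
\end{aligned}$$
For a numeral $e$, let
$$G_e=\{a\approx t(\mathit{grow}(a)),\ \ \mathit{test}(a,e)\approx0\}.$$

Put $a_n=\mathit{grow}^n(a)$. Induction on $n$ gives $a_n=t(s^n(a_{n+1}))$. Hence
$$\mathit{test}(a_n,e)=\mathit{cond}(R(e,n),\mathit{test}(a_{n+1},e),1).$$
If machine $e$ halts, we derive $0=1$ without using acyclicity.

Suppose that it does not halt. Interpret $a$ as the infinite tree $t\,ts\,ts^2\,ts^3\cdots$, and let $A$ be the $C$-algebra of trees generated by its subtrees. This word is not eventually periodic, so $A$ is acyclic.

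Evaluate all symbols as usual on finite trees, and evaluate the case distinctions everywhere. On the suffixes of $a$, let $\mathit{len}$ count the leading symbols $s$, let $\mathit{grow}(s^i(a_n))=s^i(a_{n+1})$, and let $\mathit{test}(\cdot,e)=0$. This structure is closed and satisfies $G_e$. Lemma 1 gives a model. ∎

### 7.2 A Cyclic Element

A cycle lets a call inspect its own value. We use this to write infinitely many values into a table, which Lemma 3 prevents in the acyclic case.

**Theorem 4.** *Let $C$ consist of constants and one unary constructor. There is a fixed primitive recursive theory over $C$ for which ground satisfiability is undecidable once the acyclicity axioms are omitted.*

*Proof.* The constants $a$ and $\omega$ below are passed to the defined symbols as extra parameters, which we suppress. Abbreviate $w(\omega,X,Y,0,1)$ by $m(X,Y)$, and define
$$\begin{aligned}
\mathit{id}(s(X))&\approx s(\mathit{id}(X)),\\
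w(s(V),X,Y,P,Q)&\approx \mathit{cond}(w(V,X,Y,P,Q),P,Q),\\
\mathit{diag}(s(X))&\approx w(\omega,s(X),s(X),\mathit{diag}(X),1),\\
\mathit{row}(s(X),Y,Z)&\approx w\big(\omega,s(X),Y,0,\mathit{cond}(m(s(X),s(Y)),Z,\mathit{row}(X,Y,Z))\big),\\
\mathit{rows}(s(Y))&\approx \mathit{row}(a,Y,\mathit{rows}(Y)),\\
\mathit{dist}(s(X),Y)&\approx \mathit{cond}(m(s(X),Y),0,s(\mathit{dist}(X,Y))),\\
\mathit{test}(s(Y),E)&\approx \mathit{cond}(R(E,\mathit{dist}(a,Y)),\mathit{test}(Y,E),1).
\end{aligned}$$
Let $G_e$ consist of
$$\omega\approx s(\omega),\quad a\approx s(\mathit{id}(a)),\quad \mathit{diag}(a)\approx0,\quad \mathit{rows}(a)\approx1,\quad \mathit{test}(a,e)\approx0.$$

**Case 1: machine $e$ halts.** Put $a_n=\mathit{id}^n(a)$, so that $a_n=s(a_{n+1})$. Since $\omega=s(\omega)$, the element $r=w(\omega,x,y,p,q)$ satisfies $r=\mathit{cond}(r,p,q)$. Thus $r=0$ implies $p=0$, and $r=1$ implies $q=1$.

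From $\mathit{diag}(a_j)=0$ we obtain $\mathit{diag}(a_{j+1})=0$, and then $m(a_j,a_j)=0$. So the latter equation holds for all $j\ge0$.

We show by induction on $j$ that $\mathit{rows}(a_j)=1$ and that $m(a_i,a_j)=1$ for $0\le i<j$. Let $j\ge1$ and $v=\mathit{rows}(a_j)$. The induction hypothesis gives $\mathit{row}(a_0,a_j,v)=1$. Whenever $\mathit{row}(a_i,a_j,v)=1$, we obtain
$$\mathit{cond}(m(a_i,a_{j-1}),v,\mathit{row}(a_{i+1},a_j,v))=1,$$
and hence $m(a_i,a_j)=1$. For $i<j-1$, the displayed equation says that $\mathit{row}(a_{i+1},a_j,v)=1$. For $i=j-1$, it says that $v=1$. This completes the induction.

It follows that $\mathit{dist}(a,a_j)=j$. Unfolding $\mathit{test}(a,e)$ now gives $0=1$.

**Case 2: machine $e$ does not halt.** Let $A$ consist of the orbits of the zeros, an orbit $\{a_n:n\in\mathbb Z\}$ with $s(a_{n+1})=a_n$, and a point $\omega=s(\omega)$. Put $a=a_0$. Evaluate the symbols of $R$ on numerals and $\mathit{cond}$ everywhere. Set

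- $\mathit{id}(a_i)=a_{i+1}$ and $\mathit{diag}(a_i)=0$;
- $m(a_i,a_j)=\mathit{row}(a_i,a_j,1)$ equal to $0$ if $i=j$, and to $1$ otherwise;
- $\mathit{dist}(a_i,a_j)=j-i$ if $i\le j$, and $\omega$ otherwise;
- $\mathit{rows}(a_j)=1$ and $\mathit{test}(a_j,e)=0$ for $j\ge0$.

Substitution in the displayed equations shows that $A$ is closed and satisfies $G_e$. Since $A$ has a cycle, we need a replacement for Lemma 1.

Add new elements $s^n(\bot)$ for $n\ge0$, and a new element $\infty=s(\infty)$. Put $s^n(\bot)$ below every element of depth at least $n$, and put $\infty$ below every element of infinite depth. This order is chain-complete, and the elements of $A$ are maximal. The successor remains injective and misses the zeros.

We extend each partial function $f^A$ to a monotone total function, in order of rank. Consider the monotone functions $\varphi$ that lie below $f^A$ on its domain. Let $T\varphi$ equal $f^A$ on that domain. Elsewhere, compute $T\varphi$ from the defining equation, using $\varphi$ for the recursive call. If the position is neither a zero nor a successor, let the value be $\bot$.

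The function $T\varphi$ is monotone. The only nontrivial comparison has its larger tuple in the domain of $f^A$, and there it follows from closedness. Thus $T$ is a monotone operator on a chain-complete order with a least element, and it has a fixed point. This fixed point extends $f^A$ and satisfies the defining equations. We obtain the required model. ∎

Theorems 2, 3 and 4 give the classification stated in the introduction. They also apply to primitive recursive arithmetic without induction.

**Corollary 1.** *Let PRE consist of the equations of all primitive recursive definitions over $0$ and $s$.*

1. *It is decidable whether a quantifier-free formula follows from PRE together with $s(X)\not\approx0$ and $s^n(X)\not\approx X$ for all $n\ge1$.*
2. *It is undecidable whether a conditional equation follows from PRE alone.*

*Proof.* The predecessor function in PRE makes $s$ injective. A formula involves finitely many definitions, and the construction in Lemma 1 interprets all the others. So (1) follows from Theorem 2.

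For (2), Case 1 of Theorem 4 derives $0\approx1$ from $G_e$ by equational reasoning. The construction in Case 2 interprets all of PRE and keeps $0$ and $1$ distinct. ∎

## 8 Related Work and Conclusion

The question comes from Han and Lynch [8], whose work follows the study of complete triggers by Lynch and Miner [11]. Their approach answers SAT after a finite saturation. Theorem 1 instead gives a finite description of a possibly infinite set of instances. We do not claim that Sup($G$) itself terminates on our theories.

The closest decidability result that we know is Friedman's [6], for identities of PRE with or without successor axioms. Theorem 2 adds arbitrary ground hypotheses, and Corollary 1 shows that acyclicity then becomes essential. Friedman also proved that the provable identities become undecidable when every nonzero element is required to be a successor. This is why our theories omit that axiom.

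Jeřábek [10] decided the satisfiability of Diophantine equations in Robinson arithmetic. His models add ground rules for stuck terms to the recursion equations, and our tokens extend this idea to recursions that never finish. Assigning a chosen value to a divergent term also recalls Jacopini's argument in combinatory logic [9]. Colson [1] and David [3] studied primitive recursion on lazy natural numbers, where the growth of output depth plays the role of our $\delta$.

Murali, Peña, Jhala and Madhusudan [12] proved that unfolding is complete for a class of recursive definitions over first-order datatypes, and that validity in their logic is undecidable. Theorem 3 is in the same spirit, but is restricted to primitive recursion and uses no background theory.

Enumerating models defined in linear arithmetic is due to Elad, Padon and Shoham [4], with further decidable fragments in [5]. Dančo, Janota, Nugraha and Ratschan [2] give arithmetic certificates of satisfiability for a class of quantified formulas. Our certificates are partial models, so functions such as multiplication need not be described on all of their arguments.

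Several questions remain. Our proof that a certificate exists gives no explicit bound on its size, and we have not designed a practical search for one. We do not treat simultaneous recursion. Finally, Theorem 3 rules out a procedure for all primitive recursive list theories, but individual theories may still be decidable. Lists with length and append, with no finiteness assumption on the input, are the natural case to examine next.

## References

1. L. Colson. About primitive recursive algorithms. *Theoretical Computer Science* 83, 1991.
2. M. Dančo, M. Janota, A. Nugraha and S. Ratschan. Inductive satisfiability certification for universal quantifiers and uninterpreted function symbols. arXiv:2602.16335, 2026.
3. R. David. Decidability results for primitive recursive algorithms. *Theoretical Computer Science* 300, 2003.
4. N. Elad, O. Padon and S. Shoham. An infinite needle in a finite haystack: Finding infinite counter-models in deductive verification. *Proc. ACM Program. Lang.* 8 (POPL), 970–1000, 2024.
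5. N. Elad and S. Shoham. Decidability results for fragments of first-order logic via a symbolic model property. LICS 2026; arXiv:2605.05840.
6. H. Friedman. Provable equality in primitive recursive arithmetic with and without induction. *Pacific Journal of Mathematics* 57(2), 379–392, 1975.
7. R. Goldblatt. *Lectures on the Hyperreals*. Springer, 1998.
8. K. Han and C. Lynch. Dynamic E-unification. arXiv:2606.10263, 2026.
9. G. Jacopini. A condition for identifying two elements of whatever model of combinatory logic. In *λ-Calculus and Computer Science Theory*, LNCS 37, 1975.
10. E. Jeřábek. Division by zero. *Archive for Mathematical Logic* 55, 2016; arXiv:1604.07309.
11. C. Lynch and S. Miner. Complete trigger selection in satisfiability modulo first-order theories. arXiv:2306.09436, 2023.
12. A. Murali, L. Peña, R. Jhala and P. Madhusudan. Complete first-order reasoning for functional programs. arXiv:2605.23022, 2026.
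13. H. Zantema. Termination of term rewriting by semantic labelling. *Fundamenta Informaticae* 24, 1995.
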